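# Local Model-Free Stabilization and Continuation of Periodic Orbits Without Matched Uncertainty or Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends a result of Li and Dankowicz on noninvasive adaptive control from systems with matched uncertainties of known structure to periodically excited systems that are twice continuously differentiable and otherwise unknown. The period is assumed known and the state measured. One controller achieves exponential convergence, with vanishing input, to every periodic orbit that has a stabilizable linearization and no Floquet multiplier at 1, from all sufficiently close initial states. Stabilizability is necessary for the resulting estimate even if the model is known, and no excitation hypothesis is made. When the controller starts with enough input shapes, its rate is arbitrarily close to the best possible, and convergence is quadratic if the linearization is controllable. Together with a nonresonant proportional feedback, which need not be stabilizing, it assigns to each reference near the orbit a periodic steady state shared by all nearby initial states. For matched uncertainties, a preliminary stage extends this to all initial states. We also bound the effect of small disturbances and show that compact regular arcs of stabilizable orbits, folds included, can be traced in one experiment with sufficiently small steps.

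**Keywords:** Control-based continuation · Adaptive control · Unmatched uncertainty · Stabilizability

## 1 Introduction

Unstable periodic orbits of a forced system can be observed in an experiment if they are stabilized by a feedback that vanishes on them. Such a feedback is called *noninvasive*. In control-based continuation [1, 2], the feedback depends on a periodic reference $r$, which is adjusted until the steady-state input is zero. The method therefore needs a closed loop that settles on a periodic response determined by $r$ alone. The difficulty is to obtain one without a model.

Li and Dankowicz [3] proved this property for a model-reference adaptive design. They assumed a known Hurwitz linear part, a nonlinearity $\theta^{\mathsf T}Q(t,q)$ with known $Q$ acting along the input direction, and persistent excitation of $Q$ along the closed-loop solution. They treated unmodeled nonlinearities only for scalar systems. In higher dimensions, they left open the existence of an attracting periodic response and its independence of initial conditions. Rezaee and Renson [4] removed the excitation hypothesis and the need for a stable linear part, proving convergence when the reference is a natural response and boundedness otherwise. They still require a known model structure and an actuator for each degree of freedom.

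Methods from other areas impose other restrictions. Funnel and barrier controllers [5–7] need no model, but require a known relative degree and stable internal dynamics. Delayed feedback stabilizes generic orbits with gains chosen from the linearization [8], and Mårtensson's universal stabilizer [9] concerns linear plants. Data-driven designs stabilize a known equilibrium of a nonlinear plant under rank and smallness conditions on the data [10], or give practical stability under controllability and persistent excitation [11].

Here we assume only a twice differentiable vector field, a known period, and a measured state. We construct one controller that locally stabilizes every stabilizable orbit without a multiplier at 1 (Theorem 1), and determine its rate (Theorem 2). It finds the orbit without a reference or a Fourier truncation. When a reference near the orbit is used with a nonresonant gain, we obtain the conclusion of [3] locally, without matching, known structure, or excitation (Theorem 3). For matched uncertainties we obtain it for all initial states (Theorem 4). Unlike [3], we do not treat references far from an orbit.

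Several ingredients are borrowed. Control through a fitted period map goes back to Ott, Grebogi, and Yorke [12], and adaptive continuation of fixed points was studied in [13]. Excitation that scales with the state appears in [14], and the use of the residual as a difference step is Steffensen's [15]. Raising an index until a performance test is met is in the spirit of [9]. Building the arclength condition into the feedback follows [16]. Our contribution is a design for which these ideas give exact convergence under a necessary condition, even when the data do not identify the linearization.

Section 2 defines the problem, and Section 3 presents and analyzes the controller. Reference inputs are treated in Section 4, continuation in Section 5, and disturbances in Section 6. Section 7 discusses limitations.

## 2 Problem formulation

### 2.1 Model class

Consider
$$\dot q=f(t,q,u),\qquad q\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
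where $f$ is $T$-periodic in $t$ and is continuous together with its first and second derivatives in $(q,u)$. Only $n$, $m$, and $T$ are known. Let $q^*$ be an unknown $T$-periodic solution for $u=0$, and put
$$F(t)=f_q(t,q^*(t),0),\qquad E(t)=f_u(t,q^*(t),0).$$
Let $\Phi(t,t')$ be the transition matrix of $F$. The eigenvalues of $A=\Phi(T,0)$ are the Floquet multipliers. The orbit is *nondegenerate* if none of them equals 1.

A multiplier $\lambda$ is *uncontrollable* if some complex row vector $w\ne0$ satisfies
$$wA=\lambda w,\qquad w\Phi(T,t)E(t)=0\quad(0\le t\le T).\tag{2}$$
The orbit is *stabilizable* if all such multipliers lie inside the unit circle.

The row $p(t)=w\Phi(T,t)$ solves $\dot p=-pF$. If $pE\equiv0$, it also solves $\dot p=-p(F-ED)$ for any continuous periodic gain $D(t)$. Hence replacing $F$ by $F-ED$ preserves the uncontrollable multipliers. It is classical that stabilizability is equivalent to asymptotic stability of $\dot x=(F-ED)x$ for some such $D$ [17].

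The systems of [3] have the form
$$\dot q=A_0q+b\big(u+g(t,q)\big),\tag{3}$$
with $A_0$ Hurwitz and $g=\theta^{\mathsf T}Q+\sigma$. All their periodic orbits are stabilizable, by $D=g_q$.

For an unmatched example, take a chain of masses with $u$ acting on the first. Let each mass be subject to a nonlinear force depending on time and on its own position and velocity. Let neighbors be joined by springs with nonvanishing tangent stiffness. Order the state by mass, with velocity before position. Then $F$ is upper Hessenberg with nonvanishing subdiagonal, and $pE\equiv0$ means $p_1\equiv0$. If $p_1,\dots,p_i$ vanish identically, the $i$th component of $\dot p=-pF$ gives $p_{i+1}\equiv0$. Thus no orbit of the chain has an uncontrollable multiplier.

### 2.2 Control objectives

We seek a controller, independent of $f$ and $q^*$, for which there are $\delta,C>0$ and $\beta\in(0,1)$ such that
$$|q(t)-q^*(t)|+|u(t)|\le C\beta^{t/T}|q(0)-q^*(0)|^{3/4}\tag{4}$$
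for $t\ge0$, whenever $|q(0)-q^*(0)|\le\delta$. The exponent $3/4$ allows constants that are uniform over families of plants. For each fixed plant we will obtain the exponent 1. The objective must be local, since $u$ may have no effect away from $q^*$.

Suppose that (4) is achieved by any choice of inputs, possibly with full knowledge of $f$. Let $\lambda,w$ satisfy (2), and put $x_j=q(jT)-q^*(0)$. Variation of constants gives
$$wx_{j+1}=\lambda wx_j+O\big(\beta^{2j}|x_0|^{3/2}\big).$$
If $|\lambda|>\beta$, divide by $\lambda^{j+1}$ and sum over $j\ge0$. Since $\lambda^{-j}x_j\to0$, we find $|wx_0|=O(|x_0|^{3/2})$ for all small real $x_0$, which forces $w=0$. Therefore (4) requires
$$|\lambda|\le\beta\quad\text{for every uncontrollable multiplier }\lambda.\tag{5}$$
In particular, stabilizability is necessary.

### 2.3 The period map

Fix continuous *input shapes* $\psi_1,\psi_2,\ldots:[0,T]\to\mathbb R^m$ that vanish at both endpoints, have dense span in $L^1$, and satisfy $\sum_i\|\psi_i\|_\infty^2\le1$. For $m=1$, one may take $\psi_i=\sin(i\pi t/T)/(2i)$.

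During each period we apply $u=\sum_ic^i\psi_i$ for a finitely supported vector $c$. Then $u$ is continuous and $|u|\le|c|$, where $|\cdot|$ is the Euclidean norm. Let $P(\xi,c)$ be the state reached from $\xi$ after one period, and put $\xi^*=q^*(0)$. Let $B$ have the columns
$$\int_0^T\Phi(T,t)E(t)\psi_i(t)\,\mathrm dt,\qquad i=1,2,\dots,$$
and let $B_k$ consist of the first $k$ of them.

We say that $P$ *has bound* $M\ge2$ at $\xi^*$ if the following conditions hold.

**(B1)** For $|x|,|c|\le1/M$, the solution from $\xi^*+x$ stays within $M(|x|+|c|)$ of $q^*$ for one period, and
$$|P(\xi^*+x,c)-\xi^*-Ax-Bc|\le M(|x|^2+|c|^2).$$

**(B2)** The norms of $A$, $B$, and $(A-I)^{-1}$ are at most $M$.

**(B3)** There are $k\le M$ and $K$ with $\|K\|\le M$ and $\|(A+B_kK)^j\|\le M(1-1/M)^j$ for all $j\ge0$.

Every nondegenerate stabilizable orbit has some bound. Condition (B1) follows from Taylor's theorem and Gronwall's inequality, and (B2) is immediate. By density of the shapes, $wB=0$ is equivalent to the second condition in (2). For large $k$, the matrices $B_k$ and $B$ have the same range. The uncontrollable eigenvalues of $(A,B_k)$ are then exactly the uncontrollable multipliers, so the Hautus test gives (B3).

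A single, larger $M$ serves in (B2) and (B3) for all pairs near $(A,B)$, because $A+B_kK$ is a strict contraction in a suitable norm.

## 3 Adaptive control strategy

The controller probes the plant with pulses as large as the current departure from periodicity. The resulting data need not determine $A$. We show that they nevertheless determine the response to the inputs applied next, and that this suffices.

### 3.1 Control design

Choose any integer $k_0\ge1$ and a floor $\eta\ge0$. The floor is zero unless disturbances are present. The controller works in cycles. Within a cycle, number the periods $j=0,1,\dots$, and let $c_j$ be the coefficient vector used in period $j$. Let $d_j$ be the measured state at the end of that period minus the measured state at its start.

**Step 1: measure.** Apply $c_0=0$ and set $\epsilon=\max\{|d_0|,\eta\}$. In the first cycle, set $k=k_0$. In later cycles, increase $k$ by one if
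$$\epsilon>\max\{\epsilon_-/2,\eta\},\tag{6}$$
where $\epsilon_-$ is the value in the preceding cycle. Put $j_i=i(n+2)$. The cycle lasts $N=j_k+2n+1$ periods. If $\epsilon=0$, apply no input during the cycle.

**Step 2: probe.** For $j\le j_k+n$, apply $c_j=\epsilon e_i$ if $j=j_i-1$ with $1\le i\le k$, and $c_j=0$ otherwise. Here $e_i$ is the $i$th coordinate vector.

**Step 3: fit.** Let $\hat A$ minimize
$$\sum_{i=0}^k\sum_{l=0}^{n-1}|d_{j_i+l+1}-Xd_{j_i+l}|^2+\epsilon^4\|X\|_{\mathrm F}^2\tag{7}$$
over $X\in\mathbb R^{n\times n}$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Define the $n\times k$ matrix $\hat H$ by
$$\hat He_i=\big(d_{j_i}-\hat A^{n+2}d_{j_{i-1}}\big)/\epsilon,$$
and put
$$\hat G=[\hat A^{n-1}\hat H,\dots,\hat A\hat H,\hat H],\qquad \hat\zeta=\hat A^{2n+1}d_{j_k}.$$

**Step 4: steer.** In the last $n$ periods, apply the vector $v=(c_{N-n},\dots,c_{N-1})\in\mathbb R^{nk}$ that minimizes
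$$|\hat\zeta+\hat Gv|^2+\epsilon|v|^2\quad\text{subject to}\quad|v|\le\epsilon^{3/4}.\tag{8}$$

Both minimization problems are strictly convex. The state is needed only at multiples of $T$.

### 3.2 Prediction errors

Assume that $P$ has bound $M$, and consider one cycle with $\epsilon>0$. For later use, we allow each measurement, and the state at the end of each period, to be perturbed by at most $M\eta^2$.

Let $\xi^*+x_j$ be the state at the start of period $j$, and put
$$s_j=(A-I)x_j,\qquad H=(A-I)B_k,\qquad G=[A^{n-1}H,\dots,AH,H].$$
In the estimates for one cycle, $C$ and the constants in $O(\cdot)$ depend only on $M$, $n$, and $k$. The estimates hold when $|x_0|$ and $\eta$ lie below a threshold depending on the same quantities.

By (B1), $d_0=s_0+O(|x_0|^2+\eta^2)$. Since $|x_0|\le M|s_0|$ and $\eta\le\epsilon$, it follows that
$$|s_0|\le\epsilon+C\epsilon^2,\qquad|x_0|\le C\epsilon,\qquad\epsilon\le C(|x_0|+\eta).\tag{9}$$
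By induction on $j$, we have $x_j=O(\epsilon)$ during probing and $x_j=O(\epsilon+|v|)$ during steering. Thus (B1) applies throughout the cycle. During probing,
$$s_{j+1}=As_j+Hc_j+O(\epsilon^2),$$
and $d_j=s_j+O(\epsilon^2)$ whenever $c_j=0$. Hence
$$d_{j_i+l}=A^ls_{j_i}+O(\epsilon^2),\qquad0\le i\le k,\quad0\le l\le n,\tag{10}$$
$$s_{j_i}=A^{n+2}s_{j_{i-1}}+\epsilon He_i+O(\epsilon^2),\qquad1\le i\le k.\tag{11}$$
At the end of the cycle,
$$s_N=\zeta+Gv+O(\epsilon^2+|v|^2),\tag{12}$$
where
$$\zeta=A^Ns_0+\epsilon\sum_{i=1}^kA^{N-j_i}He_i=A^{2n+1}s_{j_k}+O(\epsilon^2).\tag{13}$$

By (10), the value of (7) at $X=A$ is $O(\epsilon^4)$. The same is true at the minimizer. Therefore $\|\hat A\|\le C$, and each residual in (7) is $O(\epsilon^2)$. Using (10) again gives
$$(\hat A-A)A^ls_{j_i}=O(\epsilon^2)\tag{14}$$
for $0\le l<n$. By the Cayley–Hamilton theorem, each $A^l$ with $l\le N$ is a combination of $I,\dots,A^{n-1}$ with coefficients bounded by $C$. So (14) holds for all $l\le N$. The identity
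$$\hat A^l-A^l=\sum_{j=0}^{l-1}\hat A^{l-1-j}(\hat A-A)A^j$$
now yields
$$\hat A^ld_{j_i}=A^ls_{j_i}+O(\epsilon^2),\qquad0\le l\le2n+1.$$
For $l<n$, this and (11) give
$$\epsilon\hat A^l\hat He_i=A^ls_{j_i}-A^{l+n+2}s_{j_{i-1}}+O(\epsilon^2)=\epsilon A^lHe_i+O(\epsilon^2).$$
Together with (13), we conclude that
$$\hat G=G+O(\epsilon),\qquad\hat\zeta=\zeta+O(\epsilon^2).\tag{15}$$
No rank condition on the data has been used.

### 3.3 Convergence

Let $v^\circ$ be any vector of size $O(\epsilon)$. It is feasible in (8) for small $\epsilon$, so
$$|\hat\zeta+\hat Gv|\le|\hat\zeta+\hat Gv^\circ|+\sqrt\epsilon\,|v^\circ|.$$
Since $|v|^2\le\epsilon^{3/2}$, equations (12) and (15) imply
$$|s_N|\le|\zeta+Gv^\circ|+C\epsilon^{3/2}.\tag{16}$$
Let $\epsilon_+$ be the value of $\epsilon$ in the next cycle. The choice $v^\circ=0$ shows that, for every $k$,
$$|x_N|\le C\epsilon,\qquad\epsilon_+\le\max\{|s_N|+C\epsilon^2,\eta\}\le C\epsilon.\tag{17}$$

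Choose $k^*\ge M$ so large that $(M+1)M^2(1-1/M)^N\le1/4$ whenever $k\ge k^*$. For such $k$, extend the matrix $K$ in (B3) by zero rows. We have
$$(A+B_kK)^N=A^N+\sum_{j=0}^{N-1}A^{N-1-j}B_kK(A+B_kK)^j.$$
Consequently, by (13), the vector $(A-I)(A+B_kK)^Nx_0-\zeta$ is a sum of terms $A^lHw_l$ with $l<N$ and $w_l=O(\epsilon)$. By the Cayley–Hamilton theorem, it equals $Gv^\circ$ for some $v^\circ=O(\epsilon)$. For this choice, (B2) and (B3) give
$$|\zeta+Gv^\circ|=|(A-I)(A+B_kK)^Nx_0|\le\tfrac14|s_0|.$$
It follows from (9), (16), and (17) that, for small $\epsilon$,
$$\epsilon_+\le\max\{\epsilon/2,\eta\}\qquad\text{if }k\ge k^*.\tag{18}$$

We now join the cycles. Let $\bar k=\max\{k_0,k^*\}$, and take a constant $C\ge1$ and a threshold valid for all $k\le\bar k$. Write $x^{(i)}$ and $\epsilon^{(i)}$ for $x_0$ and $\epsilon$ in cycle $i\ge0$.

As long as the threshold is respected, (18) prevents $k$ from exceeding $\bar k$. Thus (6) occurs at most $\bar k$ times. Apply (17) on those occasions and the negation of (6) on all others. This gives
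$$\epsilon^{(i)}\le(2C)^{\bar k}\max\{2^{-i}\epsilon^{(0)},\eta\}.\tag{19}$$
Since $|x^{(i+1)}|\le C\epsilon^{(i)}$, induction shows that the threshold is respected in every cycle if $|x^{(0)}|$ and $\eta$ are small enough. If $\epsilon=0$ in some cycle, then $\eta=0$ and $x_0=0$ by (9), and the solution remains on $q^*$.

Let $\eta=0$. During cycle $i$, condition (B1) bounds $|q-q^*|+|u|$ by a multiple of $(\epsilon^{(i)})^{3/4}$. Each cycle lasts at most $\bar N=\bar k(n+2)+2n+1$ periods. Hence (9) and (19) give (4) with $\beta=2^{-3/(4\bar N)}$. Together with (5), this proves the main result.

**Theorem 1.** *For all $M$, $n$, and $k_0$, there are $\delta,C>0$, $\beta\in(0,1)$, and $\bar k$ with the following property. If the period map has bound $M$ and $|q(0)-q^*(0)|\le\delta$, then the controller of Section 3.1 with $\eta=0$ keeps $k\le\bar k$ and achieves (4).*

*In particular, for a nondegenerate periodic orbit of (1), the following are equivalent:*

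1. *The orbit is stabilizable.*
2. *Some choice of inputs achieves (4).*
3. *The controller of Section 3.1, with $\eta=0$ and any $k_0$, achieves (4).*

### 3.4 Rates of convergence

We now let the constants and thresholds depend also on a lower bound $\sigma_0>0$ for the nonzero singular values of $G$. For a fixed plant, one such bound serves for all $k\le\bar k$.

By (15), each singular value $\varsigma$ of $\hat G$ is either at most $C\epsilon$ or at least $\sigma_0/2$. In both cases, $\varsigma/(\varsigma^2+\epsilon)\le C$. The unconstrained minimizer in (8) therefore satisfies
$$v=-(\hat G^{\mathsf T}\hat G+\epsilon I)^{-1}\hat G^{\mathsf T}\hat\zeta=O(\epsilon),\tag{20}$$
so the constraint is inactive for small $\epsilon$. The normal equation $\hat G^{\mathsf T}(\hat\zeta+\hat Gv)=-\epsilon v$ and (15) give
$$G^{\mathsf T}(\zeta+Gv)=O(\epsilon^2).$$

The range $\mathcal R_k$ of $G$ is the reachable subspace of $(A,B_k)$, because $A-I$ is invertible and preserves that subspace. The last equation shows that the component of $\zeta+Gv$ in $\mathcal R_k$ is $O(\epsilon^2)$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal R_k^\perp$. By (13), the remaining component is $\Pi_kA^Ns_0$. Since $\mathcal R_k$ is invariant under $A$, equation (12) becomes
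$$s_N=(\Pi_kA)^Ns_0+O(\epsilon^2).\tag{21}$$

The nonzero eigenvalues of $\Pi_kA$ are the uncontrollable eigenvalues of $(A,B_k)$. Let $\varrho_k$ be their largest modulus, or zero if there are none. This number does not increase with $k$.

Suppose that $\eta=0$, so that $\epsilon\le C|s_0|$, and that $\varrho_{k_0}<\beta<1$. For each $k$ between $k_0$ and $\bar k$, choose a norm in which $\Pi_kA$ has operator norm less than $\beta$. By (21), a cycle then reduces that norm of $s$ by at least the factor $\beta^N$ when $\epsilon$ is small. The norm changes at most $\bar k$ times. Finally, (20) bounds the state deviation and the input within a cycle by $C\epsilon$. We have proved the following.

**Theorem 2.** *Let $q^*$ be nondegenerate and stabilizable, and let $\eta=0$. With $\delta$ and $C$ depending on the plant, $k_0$, and $\beta$, the following hold.*

1. *Estimate (4) holds for some $\beta<1$ with exponent $1$ in place of $3/4$.*
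2. *If $\varrho_{k_0}<1$, it holds in this form for every $\beta\in(\varrho_{k_0},1)$.*
3. *If $(A,B_{k_0})$ is controllable, then $k$ remains equal to $k_0$ and $|x^{(i+1)}|\le C|x^{(i)}|^2$ for all $i$.*

For large $k_0$, the number $\varrho_{k_0}$ is the largest modulus of an uncontrollable multiplier. By (5), no input then achieves (4) with $\beta<\varrho_{k_0}$. In the controllable case, accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ periods.

## 4 Reference inputs

### 4.1 Proportional feedback

We return to the formulation of [3], in which a reference selects the steady state. Assume that $q$ is measured continuously. Let $q^*$ be stabilizable, but possibly degenerate.

Call a continuous periodic gain $D$ *nonresonant* if $\dot x=(F-ED)x$ has no multiplier at 1. Such gains form an open set in the supremum norm. They are also dense. Indeed, on the line joining any gain to a stabilizing one, the determinant of the monodromy matrix minus the identity is analytic and not identically zero.

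For a nonresonant $D$ and a continuous $T$-periodic reference $r$, apply
$$u=D(t)\big(r(t)-q\big)+u',\tag{22}$$
where $u'$ is generated by the controller of Section 3.1 with $\eta=0$. This is a plant of the form (1) with input $u'$. For $r=q^*$, it has $q^*$ as a nondegenerate orbit, which is stabilizable by Section 2.1.

The implicit function theorem provides a neighborhood $\mathcal U$ of $q^*(0)$ with the following property. For every $r$ near $q^*$, the plant with $u'=0$ has exactly one $T$-periodic solution $q_r$ starting in $\mathcal U$, and $q_r$ is continuously differentiable in $r$. Put $u_r=D(r-q_r)$.

The matrices $A$ and $B$ of $q_r$ depend continuously on $r$, and the derivatives of $f$ are bounded on compact sets. One bound $M$ therefore serves for all $r$ near $q^*$, and Theorem 1 applies with common constants.

If $u_r\equiv0$, then $q_r$ solves the uncontrolled system and $Dq_r=Dr$. Conversely, an uncontrolled $T$-periodic solution $\bar q$ with $\bar q(0)\in\mathcal U$ and $D\bar q=Dr$ also solves (1) and (22) with $u'=0$. By uniqueness it equals $q_r$. This proves the following.

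**Theorem 3.** *Let $q^*$ be stabilizable and $D$ nonresonant. There is $\delta>0$ such that, if $\|r-q^*\|_\infty\le\delta$ and $|q(0)-q^*(0)|\le\delta$, then $(q,u)$ under (22) converges exponentially to the periodic pair $(q_r,u_r)$.*

*This pair is independent of $q(0)$ and continuously differentiable in $r$. Moreover, $u_r\equiv0$ if and only if $Dr=D\bar q$ for an uncontrolled $T$-periodic solution $\bar q$ starting in $\mathcal U$. In that case $q_r=\bar q$.*

### 4.2 Matched uncertainties

Consider (3), where the Hurwitz matrix $A_0$ and the matrix $b\in\mathbb R^{n\times m}$ of rank $m$ are known. The function $g$ is unknown, has the regularity of Section 2.1, and may grow arbitrarily in $q$. As in the computations of [3], we use continuously differentiable references with $\dot r-A_0r$ in the range of $b$. We call these *admissible*.

Let $S$ be the positive definite solution of $SA_0+A_0^{\mathsf T}S=-I$, and take $D=\kappa b^{\mathsf T}S$ with $\kappa>0$. Along $\dot x=(F-ED)x$,
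$$\frac{\mathrm d}{\mathrm dt}x^{\mathsf T}Sx=-|x|^2+2(b^{\mathsf T}Sx)^{\mathsf T}g_qx-2\kappa|b^{\mathsf T}Sx|^2\le-\tfrac12|x|^2$$
once $\kappa\ge\max_t\|g_q(t,q^*(t))\|^2$. By analyticity in $\kappa$, only finitely many positive values of $\kappa$ are resonant.

For admissible $r$ and any input, put
$$y=b^{\mathsf T}S(q-r),\qquad z=q-r-b(b^{\mathsf T}Sb)^{-1}y.$$
Then $b^{\mathsf T}Sz=0$, and $\dot z-A_0(q-r)$ lies in the range of $b$. Hence
$$\frac{\mathrm d}{\mathrm dt}z^{\mathsf T}Sz=2z^{\mathsf T}SA_0(q-r)\le-\tfrac12|z|^2+C|y|^2.\tag{23}$$
If $u_r\equiv0$, then $y\equiv0$ along $q_r$. Periodicity and (23) then force $q_r=r$.

To admit arbitrary initial states, begin with the funnel feedback (see [5, 6])
$$u=-\frac{y}{\rho(t)-|y|},\qquad\rho(t)=(1+|y(0)|)e^{-t}.\tag{24}$$
While $|y|<\rho$, inequality (23) bounds $q$. Thus, for $y\ne0$,
$$\frac{\mathrm d}{\mathrm dt}(\rho-|y|)\ge\lambda_{\min}(b^{\mathsf T}Sb)\frac{|y|}{\rho-|y|}-C.$$
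On a finite time interval, the right side is positive whenever $\rho-|y|$ is small enough. The solution therefore exists for all time and satisfies $y\to0$. By (23), $q-r\to0$.

Switch to (22) at the first multiple of $T$ at which $|q-r|\le\delta'$, where $\delta'>0$ is a threshold. This happens in finite time. If $\delta'$ and $\|r-q^*\|_\infty$ are at most half the radius in Theorem 3, that theorem applies from then on. We obtain the following.

**Theorem 4.** *Let $q^*$ be any $T$-periodic orbit of (3). For all but finitely many $\kappa>0$, there is $\delta>0$ with the following property. For every admissible $r$ with $\|r-q^*\|_\infty\le\delta$, every threshold $\delta'\in(0,\delta]$, and every $q(0)\in\mathbb R^n$, the state and input are bounded and converge exponentially to $(q_r,u_r)$. The steady-state input $u_r$ vanishes identically if and only if $r$ solves the uncontrolled system.*

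This includes orbits on which the excitation hypothesis of [3] cannot hold. One is the rest state of the parametrically excited beam described there, for which $Q(t,0)=0$.

## 5 Control-based continuation

Let $f$ depend also on an adjustable scalar parameter $\mu$, with the regularity of Section 2.1 in $(q,u,\mu)$. If $\mu$ is the forcing frequency, use the forcing phase as time. Write $z=(\xi,\mu)$, and denote the period map by $P(\xi,c,\mu)$.

Let $\gamma(a)$, $0\le a\le L$, be a unit-speed arc of zeros of
$$R(z)=P(\xi,0,\mu)-\xi.$$
Assume that the arc is *regular*, meaning that $R_z$ has rank $n$ along it, and that each of its orbits is stabilizable. Folds are allowed. The arc is twice continuously differentiable and extends, with the same properties, to some $[0,L']$ with $L'>L$.

Fix a step size $h$. Given the current point $z_l$ and a unit vector $\tau_l$, put $\ell(z)=\tau_l^{\mathsf T}(z-z_l)-h$. Hold $\mu$ constant during each period and update it between periods, so that
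$$\xi^+=P(\xi,c,\mu),\qquad\mu^+=\mu-\ell(\xi,\mu)+c^0.\tag{25}$$
Apply the controller of Section 3.1 to this map, with state dimension $n+1$, input $(c^0,c^1,\dots)$, and $\eta=0$. Start from $k=k_0$ and from the current physical state $z_l$.

As soon as Step 1 returns $\epsilon\le h^2$, call the current point $z_{l+1}$. Let $\tau_{l+1}$ be the unit vector along $z_{l+1}-z_l$, and repeat. The state of the plant is never reset.

The analysis of Section 3 uses only (B1)–(B3), so it remains to check these for (25). A point $\gamma(a)$ with $\ell(\gamma(a))=0$ is a fixed point for zero input. The Jacobian there, minus the identity, is
$$\begin{pmatrix}R_z\\-\tau_l^{\mathsf T}\end{pmatrix},$$
which is invertible if $\tau_l^{\mathsf T}\gamma'(a)\ne0$. A left eigenvector of the Jacobian that annihilates the input matrix has zero $\mu$-component, because of $c^0$. It therefore satisfies (2), and the fixed point is stabilizable.

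The pairs $(a,\tau)$ with $a\in[0,L']$, $|\tau|=1$, and $\tau^{\mathsf T}\gamma'(a)\ge2/5$ form a compact set. By Section 2.3, the corresponding maps have a common bound $M$. By (9) and (B1), a run that starts within the radius of Theorem 1 ends within $C_1h^2$ of its fixed point. Here $C_1\ge1$ depends only on $M$, $n$, and $k_0$.

Suppose inductively that, for some $a_l\in[0,L]$,
$$|z_l-\gamma(a_l)|\le C_1h^2,\qquad\tau_l^{\mathsf T}\gamma'(a_l)\ge\tfrac12.\tag{26}$$
The function $\ell(\gamma(a))$ equals $-h+O(h^2)$ at $a_l$. For small $h$, its slope lies in $[2/5,1]$ on $[a_l,a_l+3h]$. It therefore has a zero $a_{l+1}\in[a_l+h/2,a_l+3h]$.

Since $|z_l-\gamma(a_{l+1})|\le4h$, Theorem 1 applies for small $h$. By (19), the run ends after $O(\log(1/h))$ periods, with $|z_{l+1}-\gamma(a_{l+1})|\le C_1h^2$. It follows that $\tau_{l+1}=\gamma'(a_{l+1})+O(h)$, which restores (26).

If the linearization of (25) is controllable through its first $k_0$ inputs along the arc, compactness also gives a common $\sigma_0$. By (21), two cycles then reduce $\epsilon$ from $O(h)$ to $O(h^4)$. We have proved the following.

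**Theorem 5.** *Let $\gamma$ be a compact regular arc of stabilizable orbits. Suppose that $h$ is sufficiently small, $|z_0-\gamma(0)|\le h^2$, and $\tau_0^{\mathsf T}\gamma'(0)\ge1/2$. Then the procedure traverses the arc in $O(h^{-1}\log(1/h))$ periods. The accepted points lie within $O(h^2)$ of points of the branch spaced between $h/2$ and $3h$ apart in arclength. The input and the distance from the branch are $O(h^{3/4})$ throughout.*

*If the linearization of (25) is controllable through its first $k_0$ inputs along the arc, then $O(1/h)$ periods suffice, and $O(h^{3/4})$ improves to $O(h)$.*

## 6 Robustness

Add to the right side of (1) a measurable disturbance of norm at most $\nu$, which need not be periodic or matched. Let each measurement have an error of at most $\nu$, and choose $\eta=\sqrt\nu$.

By Gronwall's inequality, after enlarging $M$, the disturbance changes a solution near $q^*$ by at most $M\eta^2$ over one period. These are the perturbations allowed in Section 3.2, so (19)–(21) remain valid. By (20), $|q-q^*|+|u|\le C\epsilon^{(i)}$ during cycle $i$. In the controllable case, (21) gives $|x^{(i+1)}|\le C(\epsilon^{(i)})^2$. Combining these bounds with (9) and (19) yields the following.

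**Theorem 6.** *Let $q^*$ be nondegenerate and stabilizable. There are $\delta,C>0$ and $\beta\in(0,1)$, depending on the plant and $k_0$, such that for $\nu\le\delta$, $|q(0)-q^*(0)|\le\delta$, and $\eta=\sqrt\nu$, the index $k$ stays bounded and*
$$|q(t)-q^*(t)|+|u(t)|\le C\big(\beta^{t/T}|q(0)-q^*(0)|+\sqrt\nu\big).$$
*If $(A,B_{k_0})$ is controllable, then also $\limsup_{i\to\infty}|x^{(i)}|\le C\nu$.*

In the controllable case, the error at the ends of cycles is thus of the order of the noise, although the probing amplitude is of order $\sqrt\nu$.

## 7 Conclusion

For a nondegenerate orbit with measured state, the objective (4) can be met without a model exactly when it can be met with one. Matched uncertainty, known structure, stable internal dynamics, and persistent excitation are all unnecessary for this purpose. The same controller passes folds once the continuation parameter is included in the state.

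The guarantees are local, apart from the initial state in Theorem 4. The plant receives no stabilizing feedback during probing, so the guaranteed neighborhood can be very small for strongly unstable orbits or large $n$. We have not tested the design numerically or experimentally. Shorter cycles, partial state measurement, and orbits of unknown period remain to be studied.
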